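# The Price of Not Knowing the Exchangeable Subsets under Heterogeneous Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation under partial interference is often made feasible by dividing a unit's $n$ neighbors into exchangeable subsets. We ask how much precision is lost when we know only that one of several such partitions is correct. We study linear functions of one unit's mean potential outcomes, with $n$ fixed, many independent clusters, and the usual rate conditions on nuisance estimates. Suppose that neighbors are assigned symmetrically and that outcome variances do not depend on which of them are treated. Then an augmented inverse propensity weighted (AIPW) estimator that is valid under either of two partitions has variance at most $\csc^2(\pi/2n)$ times the larger single-partition variance. No regular estimator achieves a smaller constant. With three partitions, every regular estimator can lose a factor exponential in $n$. A non-regular estimator handles $K$ partitions with squared error $O(n^2\log K)$ times the oracle variance, at any fixed confidence level. When the partition is completely unknown, the optimal worst-case loss is $n^3$ up to logarithmic factors. The upper bounds keep their order under bounded variance ratios and logistic take-up with bounded neighbor-specific terms.

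*Keywords:* Exchangeability, Spillover Effects, Multiple Robustness, Semiparametric Efficiency, Adaptive Estimation

## 1 Introduction

When units in a cluster affect one another, a unit with $n$ neighbors faces $2^n$ possible configurations of their treatments. A common way to reduce this number is to assume that only the number of treated neighbors matters (Hudgens and Halloran, 2008). Qu, Xiong, Liu and Imbens (2021) allow more heterogeneity. They partition the neighbors into exchangeable subsets, let the outcome depend on the number treated in each subset, and give efficient AIPW estimators for a known partition.

The partition is seldom known. Qu et al. compare two *nested* partitions and show that the finer one is safer but less efficient. Plausible partitions, however, often cross. Siblings may be exchangeable within gender, or within age group. The evident precaution is to use the common refinement, which gives up much of the pooling that either partition offers. This precaution also protects against more than was asked, since it remains valid when both partitions are wrong.

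In this paper, we ask what it costs to protect only against not knowing *which* partition is right. We measure the cost against the AIPW variance under a known partition, in the worst case over linear estimands. The following statements hold under symmetric assignment and variances that do not depend on which neighbors are treated.

- **Two partitions cost exactly $\csc^2(\pi/2n)\approx4n^2/\pi^2$** among regular estimators, relative to the less favorable of the two. The common refinement can cost exponentially more.
- **Three partitions can cost a factor of order $2^{n/2}$** for every regular estimator.
- **Without regularity, $K$ partitions cost $O(n^2\log K)$.** For $K\le2^n$, we prove a lower bound that matches up to the square of a doubly logarithmic factor. Allowing all partitions costs $n^3$ up to logarithmic factors.

The upper bounds come from a sharp inequality of independent interest. Once the information they share is removed, the treated counts under any two partitions have maximal correlation at most $\cos(\pi/n)$. We extend the order of this bound to observational assignment with unequal propensities, and show that it can fail under strong contagion.

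**Related Works.** Besides Qu et al. (2021), Park and Kang (2022) give efficiency theory under partial interference for a given model. The closest work on robustness is by Weinstein and Nevo (2023). Their estimator is unbiased if one of several candidate networks is correct, and uses only units whose exposure is the target one under every candidate. Section 5 shows that, for partitions, this restriction can inflate the variance exponentially. Gao et al. (2026) prove that exposure mappings cannot be uniformly tested in a design-based setting. Karwa and Airoldi (2026) price ignorance of cluster membership at the design stage. Armstrong, Kline and Sun (2025) study adaptation between a restricted and an unrestricted estimator.

Our weights are Riesz representers, as in Harshaw, Sävje and Wang (2022). For two partitions they solve a two-way fixed effects problem, whose precision is known to depend on a spectral gap (Jochmans and Weidner, 2019). Our rule for combining pairwise estimators, and its $\log K$ penalty, are adapted from Cai and Low (2005) and Juditsky and Nemirovski (2020). Those general theories express the risk through quantities that must be evaluated model by model. Our contribution is to evaluate them for exchangeability and to prove the corresponding lower bounds.

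Related spectral results for the symmetric group concern Coxeter generators (Kassabov, 2011) and weighted transpositions (Caputo, Liggett and Richthammer, 2010). We are not aware of an earlier sharp bound for two arbitrary partitions. Our proof draws on the comparison of relaxation and meeting times (Aldous and Fill, 2002) and on the Euler tour argument of Kurasov and Naboko (2014) for metric graphs.

Section 2 sets up the model, and Section 3 defines the estimands and estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 General Assumptions

We observe $M$ i.i.d. clusters. Each has a focal unit, labelled $0$, and $n\ge3$ neighbors, labelled $1,\dots,n$ by their roles. The data from a cluster are covariates $X$, treatments $Z\in\{0,1\}^{n+1}$, and the focal outcome $Y=Y(Z)$. All efficiency statements refer to these data. Write
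$$p(z\mid x)=P(Z=z\mid X=x),\qquad \mu(z,x)=\mathbb E[Y(z)\mid X=x],\qquad \sigma^2(z,x)=\operatorname{Var}[Y(z)\mid X=x].$$

**Assumption 1 (Unconfoundedness, Overlap and Boundedness).** For every $z$, we have $Y(z)\perp Z\mid X$, $|Y(z)|\le\bar y$, $p(z\mid X)\ge\underline p>0$ and $\sigma^2(z,X)\ge\underline\sigma^2>0$.

Let $|z|=z_1+\dots+z_n$. A **slice** is a set of assignments with given $z_0$ and $|z|$. Let $\kappa\ge1$ bound $\sigma^2(z,x)/\sigma^2(z',x)$ for all $x$ and all $z,z'$ in a common slice.

**Assumption 2 (Log-Linear Assignment).** For some function $q$ and some $\eta_a$ with $|\eta_a(x)|\le\Lambda$,
$$p(z\mid x)=q(z_0,|z|,x)\exp\Big(\sum_{a=1}^n\eta_a(x)z_a\Big).$$

This covers conditionally independent take-up with propensities bounded away from $0$ and $1$, and its logistic extension with a random cluster intercept. We call assignment **symmetric** if $\Lambda=0$. Symmetric assignment still allows confounding and dependence through $q$.

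### 2.2 Candidate Partitions

For a partition $\mathcal I$ of $\{1,\dots,n\}$, let $S_{\mathcal I}$ be the group of permutations that preserve each subset. An **orbit** of $\mathcal I$ is a set of assignments with given $z_0$ and a given number treated in each subset. Let $H_{\mathcal I}$ be the space of functions of $z$ that are constant on orbits.

We call $\mathcal I$ **correct** if $Y(\cdot)\in H_{\mathcal I}$ almost surely. This is the conditional exchangeability of potential outcomes in Qu et al. (2021), applied to the focal unit. We impose no invariance in the covariates.

Our examples use a **benchmark law** $P_0$. It has no covariates, the treatments are independent fair coins, and all $Y(z)$ equal one uniform random sign. Under $P_0$ every partition is correct, $\kappa=1$ and $\Lambda=0$.

## 3 Semiparametric Estimation with Several Candidate Partitions

### 3.1 Estimands

For known real weights $w$, define
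$$\theta=\sum_zw(z)\,\mathbb E[Y(z)],\qquad \theta(x)=\sum_zw(z)\,\mu(z,x).$$
Weights $+1$ and $-1$ on two assignments give the direct and spillover effects of Qu et al. for the focal unit. Their aggregate estimands are weighted sums of these. If the weights sum to zero, we call $w$ a **contrast**. A contrast is a multiple of the effect of one randomized allocation rule relative to another.

### 3.2 Estimators

Let $\mathbb G$ be a set of partitions. We replace $w$ by the least variable weights that define the same estimand under each member of $\mathbb G$:
$$\omega_{\mathbb G}(\cdot,x)=\arg\min_\omega\Big\{\sum_z\frac{\omega(z)^2}{p(z\mid x)}:\ \sum_{z\in O}\omega(z)=\sum_{z\in O}w(z)\ \text{ for every orbit }O\text{ of every }\mathcal I\in\mathbb G\Big\}.\tag{1}$$
Equivalently, $\omega_{\mathbb G}/p$ is the orthogonal projection of $w/p$ onto $\sum_{\mathcal I\in\mathbb G}H_{\mathcal I}$ in $L^2(p(\cdot\mid x))$.

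Split the clusters into two halves. For each half, fit $\hat p$ and $\hat\mu$ on the other half, and obtain $\hat\omega_{\mathbb G}$ from (1) with $\hat p$ in place of $p$. The estimator $\hat\theta_{\mathbb G}$ is the sample average of the scores
$$\hat\phi_{\mathbb G}=\sum_z\hat\omega_{\mathbb G}(z,X)\hat\mu(z,X)+\frac{\hat\omega_{\mathbb G}(Z,X)}{\hat p(Z\mid X)}\{Y-\hat\mu(Z,X)\}.\tag{2}$$
Let $\hat U_{\mathbb G}$ be the sample average of the square of the second term. Define
$$D=\operatorname{Var}\theta(X),\qquad U_{\mathbb G}=\mathbb E\sum_z\frac{\omega_{\mathbb G}(z,X)^2\sigma^2(z,X)}{p(z\mid X)},\qquad V_{\mathbb G}=D+U_{\mathbb G}.$$
We use the subscripts $\mathcal I$ and $\mathcal I\mathcal J$ for $\mathbb G=\{\mathcal I\}$ and $\mathbb G=\{\mathcal I,\mathcal J\}$. For one partition, with $\hat\mu$ pooled over orbits, (2) is the score of Qu et al. If that partition is correct, $V_{\mathcal I}$ is their variance bound for one unit, and we call it the **oracle variance**.

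Now let $\mathbb F$ be a family of $K$ partitions, and fix $\alpha\in(0,1)$. With $0/0=0$, put
$$\hat\Gamma=\max_{\mathcal I,\mathcal J\in\mathbb F}\frac{\hat U_{\mathcal I\mathcal J}}{\hat U_{\mathcal I}+\hat U_{\mathcal J}},\qquad \lambda_{\mathcal I}=\Big\{\frac{2\log(4K/\alpha)\,\hat\Gamma\,\hat U_{\mathcal I}}{M}\Big\}^{1/2}.$$
Our adaptive estimator uses only the pairwise estimators:
$$\hat\theta^{\rm ad}=\min_{\mathcal I\in\mathbb F}\max_{\mathcal J\in\mathbb F}\big\{\hat\theta_{\mathcal I\mathcal J}+\lambda_{\mathcal I}-\lambda_{\mathcal J}\big\}.\tag{3}$$

**Assumption 3 (Nuisance Estimates).** We have $\underline p/2\le\hat p\le1$ and $|\hat\mu|\le\bar y$. The $L^2(P_X)$ errors of $\hat p$ and $\hat\mu$, maximized over $z$, are $o_P(1)$, and their product is $o_P(M^{-1/2})$.

## 4 Main Asymptotic Results

Throughout, $n$ and $w$ are fixed and $M\to\infty$. Unless stated otherwise, the law may change with $M$, provided the assumptions hold with the same constants. An estimator is **regular for $\mathbb G$** at $P$ if the limit law of $\sqrt M(\hat\theta-\theta)$ is the same along all smooth $M^{-1/2}$-local paths through $P$ that keep some one member of $\mathbb G$ correct.

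**Theorem 1 (Robustness and Semiparametric Efficiency).** *Suppose Assumption 1 holds.*

*(i) If Assumption 3 holds and some member of $\mathbb G$ is correct, then $\hat\theta_{\mathbb G}$ equals the sample average of*
$$\phi_{\mathbb G}=\theta(X)+\frac{\omega_{\mathbb G}(Z,X)}{p(Z\mid X)}\{Y-\mu(Z,X)\}$$
*up to $o_P(M^{-1/2})$. The variable $\phi_{\mathbb G}$ has mean $\theta$ and variance $V_{\mathbb G}$.*

*(ii) At a fixed law under which all members of $\mathbb G$ are correct, the limit law of any estimator regular for $\mathbb G$ has variance at least $V_{\mathbb G}$.*

As usual for multiply robust estimators, efficiency holds at the intersection of the models. Theorem 1 follows from standard arguments. Our main concern is the size of $V_{\mathbb G}$.

**Theorem 2 (Price of Two Partitions).** *Suppose Assumptions 1 and 2 hold. For all partitions $\mathcal I,\mathcal J$ and all weights $w$,*
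$$U_{\mathcal I\mathcal J}\le\Gamma\,(U_{\mathcal I}+U_{\mathcal J}),\qquad \Gamma=\begin{cases}\kappa/\{1-\cos(\pi/n)\},&\Lambda=0,\\ C_\Lambda\,\kappa\,n^2,&\Lambda>0,\end{cases}\tag{4}$$
*where $C_\Lambda\ge1$ depends only on $\Lambda$. In particular, under symmetric assignment,*
$$V_{\mathcal I\mathcal J}\le\kappa\csc^2\!\Big(\frac{\pi}{2n}\Big)\max(V_{\mathcal I},V_{\mathcal J}).\tag{5}$$
*For every $n\ge3$, there are two partitions and a contrast for which (5) is an equality between positive numbers at $P_0$.*

The bound does not depend on the overlap constant $\underline p$, which is at most $2^{-n-1}$. It rests on the following geometric fact.

**Theorem 3 (Angle between Two Partitions).** *Let the symmetric group $S_n$ act orthogonally on a finite-dimensional real inner product space. Let $H_{\mathcal I}$ and $H_{\mathcal J}$ be the subspaces fixed by $S_{\mathcal I}$ and $S_{\mathcal J}$. If $f\in H_{\mathcal I}$ and $g\in H_{\mathcal J}$ are orthogonal to $H_{\mathcal I}\cap H_{\mathcal J}$, then*
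$$|\langle f,g\rangle|\le\cos(\pi/n)\,\|f\|\,\|g\|.$$

One might expect three partitions to cost a further polynomial factor. This is false for regular estimators.

**Theorem 4 (Price of Three Partitions for Regular Estimators).** *For every $n\ge8$, there are a set $\mathbb G$ of three partitions and a contrast such that, at $P_0$,*
$$V_{\mathbb G}=\tfrac29\big(4^{\lfloor n/4\rfloor}-1\big)\max_{\mathcal I\in\mathbb G}V_{\mathcal I}>0.$$

A regular estimator must behave correctly along sums of directions taken from all three models, although such sums belong to none of them. The estimator (3) avoids this constraint.

**Theorem 5 (Adaptation to Any Family).** *Suppose Assumptions 1–3 hold, and let $\Gamma$ be as in (4). Whichever $\mathcal I\in\mathbb F$ is correct,*
$$\limsup_{M\to\infty}P\Big(M(\hat\theta^{\rm ad}-\theta)^2>\Big\{\frac2\alpha+9\Gamma\log\frac{4K}\alpha\Big\}V_{\mathcal I}\Big)\le\alpha.$$

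Here the comparison is with the correct partition itself. Adding very fine partitions to $\mathbb F$ affects the bound only through $\log K$.

The factors $n^2$ and $\log K$ arise for different reasons, so it is not evident that their product is needed. The next result shows that it nearly is. Let $\mathcal P_{\mathcal I}$ be the laws with no covariates, fair-coin assignment, outcomes in $\{-1,1\}$ and $\sigma^2\ge1/2$, under which $\mathcal I$ is correct. On these laws $\kappa\le2$, and Assumption 3 holds with the known propensity and cell means.

**Theorem 6 (Lower Bound for All Estimators).** *There is an absolute constant $c>0$ with the following property. Let $n\ge16$, $K\ge2$ and $L=\min(\log_2K,n)$. There are a family $\mathbb F$ of at most $K$ partitions and a contrast such that every estimator sequence satisfies*
$$\liminf_{M\to\infty}\ \max_{\mathcal I\in\mathbb F}\ \sup_{P\in\mathcal P_{\mathcal I}}P\Big(M(\hat\theta-\theta)^2>\frac{c\,n^2L}{\log^2(2L)}\,V_{\mathcal I}\Big)\ge\frac13.$$

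There are at most $n^n$ partitions. Taking all of them in Theorem 5, and $K=2^n$ in Theorem 6, gives the following.

**Corollary 1 (Completely Unknown Partition).** *Let $R_n$ be the infimum of the numbers $R$ such that, for every $w$, some estimator sequence satisfies*
$$\limsup_{M\to\infty}\ \max_{\mathcal I}\ \sup_{P\in\mathcal P_{\mathcal I}}P\big(M(\hat\theta-\theta)^2>R\,V_{\mathcal I}\big)\le\tfrac14,$$
*where $\mathcal I$ ranges over all partitions. There are absolute constants $c,C>0$ such that, for $n\ge16$,*
$$c\,n^3/\log^2n\ \le\ R_n\ \le\ C\,n^3\log n.$$

**Remark 1 (Known Propensity).** If $\hat p=p$ and some member of $\mathbb G$ is correct, then $\hat\theta_{\mathbb G}$ is exactly unbiased for every $M$ and every bounded cross-fitted $\hat\mu$. Unbiasedness therefore does not require a separate regression for each assignment.

## 5 Examples

The variances in the first three examples are computed at $P_0$.

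**Two attributes.** A child has an older and a younger brother, and an older and a younger sister. We want the mean outcome when only the older brother is treated. The candidate partitions are by gender and by age. Relative to the common refinement, either partition alone has variance $1/2$. The weights (1) are $3/4$ on treating only the older brother, $1/4$ each on the younger brother and the older sister, and $-1/4$ on the younger sister. They are valid under either partition and have relative variance $3/4$.

**An exponential saving.** Let $n=2k+1$, and take
$$\mathcal I=\{1\},\{2,3\},\dots,\{n-1,n\},\qquad \mathcal J=\{1,2\},\dots,\{n-2,n-1\},\{n\}.$$
Consider the direct effect when exactly the odd-numbered neighbors are treated. This configuration has an orbit of size $2^k$ under each partition, and the two orbits share no other point. The common refinement and the restriction of Weinstein and Nevo (2023) therefore both use this configuration alone. Their variance is $2^kV_{\mathcal I}=2^kV_{\mathcal J}$, whereas $V_{\mathcal I\mathcal J}\le\csc^2(\pi/2n)V_{\mathcal I}$.

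**One ambiguous neighbor.** Divide $n=2k+1$ neighbors into sets $A$ and $B$ of size $k$ and one further neighbor $b$. Let $\mathcal I=\{A\cup\{b\},B\}$ and $\mathcal J=\{A,B\cup\{b\}\}$. For the direct effect when only $b$ is treated, the constraints in (1) force $\omega=w$. Hence $V_{\mathcal I\mathcal J}=\frac{n+1}2V_{\mathcal I}$. The price can grow with $n$ even for a single direct effect.

**Strong contagion.** Keep the last two partitions, and let $p(z)\propto16^{|d|}$, where $d$ is the number treated in $A$ minus the number treated in $B$. Given all other treatments, each treatment still has probability in $[1/17,16/17]$. Yet Appendix A.4 gives a contrast with $V_{\mathcal I\mathcal J}\ge c\,2^n\max(V_{\mathcal I},V_{\mathcal J})$ for large $n$. Assumption 2 therefore cannot be replaced by unit-level overlap.

## 6 Concluding Remarks

Under log-linear assignment and bounded variance ratios, not knowing which partition is correct costs only a polynomial factor in the number of neighbors. For two candidates, a reweighted AIPW estimator achieves this and is efficient when both are correct. For three or more, a polynomial guarantee requires giving up regularity.

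The sharpness results are worst cases over estimands, and the contrasts that attain them are specially constructed. For a single direct effect, our bounds place the two-partition price between orders $n$ and $n^2$. The logarithmic gap in Corollary 1 also remains open. Finally, the asymptotics hold $n$ fixed, and (3) requires $K^2$ pairwise fits, so it is practical only for moderate families.

## References

Aldous, D. and Fill, J. (2002). *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B* 93.

Armstrong, T., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.

Cai, T. and Low, M. (2005). On adaptive estimation of linear functionals. *Annals of Statistics* 33.

Caputo, P. (2004). Spectral gap inequalities in product spaces with conservation laws. In *Stochastic Analysis on Large Scale Interacting Systems.*

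Caputo, P., Liggett, T. and Richthammer, T. (2010). Proof of Aldous' spectral gap conjecture. *Journal of the AMS* 23.

Faggionato, A. and Martinelli, F. (2003). Hydrodynamic limit of a disordered lattice gas. arXiv:math/0302123.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Harshaw, C., Sävje, F. and Wang, Y. (2022). A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698.

Hudgens, M. and Halloran, M. E. (2008). Toward causal inference with interference. *JASA* 103.

Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology* 9.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9. arXiv:1804.00355.

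Karwa, V. and Airoldi, E. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kassabov, M. (2011). Subspace arrangements and property T. *Groups, Geometry, and Dynamics* 5.

Kurasov, P. and Naboko, S. (2014). Rayleigh estimates for differential operators on graphs. *Journal of Spectral Theory* 4.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* 109.

Qu, Z., Xiong, R., Liu, J. and Imbens, G. (2021). Semiparametric estimation of treatment effects in observational studies with heterogeneous partial interference. arXiv:2107.12420.

Quastel, J. (2006). Bulk diffusion in a system with site disorder. *Annals of Probability* 34, 1990–2036.

Weinstein, B. and Nevo, D. (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.

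---

# Supplementary Material

## A Proofs

**Notation.** Let $\Pi_{\mathcal I}$ be the orthogonal projection onto $H_{\mathcal I}$. Let $\gamma$ be the supremum of $|\langle f,g\rangle|$ over unit vectors $f\in H_{\mathcal I}$ and $g\in H_{\mathcal J}$ orthogonal to $H_{\mathcal I}\cap H_{\mathcal J}$, with $\gamma=0$ if there are none. If $\gamma>0$, a maximizing pair can be chosen with
$$\Pi_{\mathcal I}g=\gamma f,\qquad\Pi_{\mathcal J}f=\gamma g.\tag{6}$$
Join two neighbors if they share a subset of $\mathcal I$ or of $\mathcal J$. A **component** is a connected component of this graph.

Let $e_a$ be the assignment that treats only neighbor $a$. If $w$ is supported on these assignments, we write $w_a=w(e_a)$ and $w(A)=\sum_{a\in A}w_a$. Then, at $P_0$,
$$V_{\mathcal I}=2^{n+1}\sum_{A\in\mathcal I}\frac{w(A)^2}{|A|},\qquad V_{\mathbb G}=2^{n+1}\sum_aw_a^2\ \text{ if the indicators of the subsets in $\mathbb G$ span }\mathbb R^n.\tag{7}$$

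### A.1 Proof of Theorem 1

(i) Drop the subscript $\mathbb G$. The weights $\hat\omega(\cdot,x)$ are a smooth function of $\hat p(\cdot\mid x)$ on a compact set, and they satisfy the constraints in (1) exactly. Since some member of $\mathbb G$ is correct, $\sum_z\hat\omega\mu=\theta(x)$. Given $X$ and the training half, the mean of (2) is therefore
$$\theta(X)+\sum_z\hat\omega\,(p/\hat p-1)(\mu-\hat\mu).$$
The expectation of the last sum over $X$ is $o_P(M^{-1/2})$ by Assumption 3. Also $\hat\phi-\phi\to0$ in $L^2$, in probability. Chebyshev's inequality, conditional on the training half, gives the expansion. The two terms of $\phi$ are uncorrelated, with variances $D$ and $U$.

(ii) All members of $\mathbb G$ are correct, so $\sigma^2(\cdot,x)$ lies in every $H_{\mathcal I}$. Each of these spaces is closed under products. Hence $\sigma^2\omega/p=\sum_{\mathcal I}f_{\mathcal I}$, where $f_{\mathcal I}(\cdot,x)\in H_{\mathcal I}$. A fixed linear choice of this decomposition makes each $f_{\mathcal I}$ bounded and measurable. The bounded scores
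$$\ell_0=\theta(X)-\theta,\qquad \ell_{\mathcal I}=f_{\mathcal I}(Z,X)\{Y-\mu(Z,X)\}/\sigma^2(Z,X)$$
sum to $\phi-\theta$.

Consider the paths $dP_t=(1+t\ell)\,dP$. For $\ell_0$, only the law of $X$ changes, and $d\theta/dt=D$. For $\ell_{\mathcal I}$, the conditional law of $Y$ still depends on $z$ only through its $\mathcal I$-orbit. A quantile transform therefore realizes it with $\mathcal I$ correct. Its mean is $\mu+tf_{\mathcal I}$, so
$$d\theta/dt=\mathbb E\sum_zwf_{\mathcal I}=\mathbb E\sum_z\omega f_{\mathcal I}.$$
These derivatives sum to $D+U=V$.

Along a subsequence, $\sqrt M(\hat\theta-\theta)$ and the normalized sums of these scores converge jointly to $T$ and $(\Delta_\ell)$. We may assume that $T$ has finite variance. Regularity and Le Cam's third lemma give, for each score,
$$\mathbb E\big[T\exp(u\Delta_\ell-\tfrac12u^2\mathbb E\ell^2)\big]=\mathbb ET+u\,d\theta/dt.$$
Differentiate at $u=0$ and sum over the scores. This gives $\operatorname{Cov}(T,\sum_\ell\Delta_\ell)=V=\operatorname{Var}\sum_\ell\Delta_\ell$. Cauchy–Schwarz yields $\operatorname{Var}T\ge V$. ∎

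### A.2 Proof of Theorem 3

**Lemma 1.** *Every component $C$ of size $m\ge2$ carries a $2m$-periodic sequence $(v_k)$ with two properties. First, $v_k$ and $v_{k+1}$ lie in one subset of $\mathcal I$ when $k$ is even, and in one subset of $\mathcal J$ when $k$ is odd. Second, in each period, every element of $C$ occurs once at an even position and once at an odd position.*

*Proof.* Take a spanning tree of $C$, and regard its edges as transpositions. Let $\rho\in S_{\mathcal I}$ be a product of the edges that lie within subsets of $\mathcal I$. Let $\rho'\in S_{\mathcal J}$ be a product of the others. In a product of the edges of a tree, each successive factor merges two distinct cycles. Thus $\rho'\rho$ is an $m$-cycle on $C$. Choose $v_0\in C$, and set $v_{2j+1}=\rho v_{2j}$ and $v_{2j+2}=\rho'v_{2j+1}$. ∎

*Proof of Theorem 3.* Assume $\gamma>0$, and take $f,g$ as in (6). Write $(a\,b)$ for a transposition, with $(a\,a)$ the identity. Define
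$$F(a,b)=\|f-(a\,b)f\|,\qquad G(a,b)=\|g-(a\,b)g\|.$$

**Step 1: reduction to pairs of neighbors.** For $\rho\in S_{\mathcal I}$, we have $(\rho a\ \rho b)=\rho(a\,b)\rho^{-1}$, so $F(\rho a,\rho b)=F(a,b)$. Thus $F$ is constant on $A\times B$ for all $A,B\in\mathcal I$, and it vanishes on $A\times A$. The same holds for $G$ and $\mathcal J$.

The projection $\Pi_{\mathcal I}$ is the average over $S_{\mathcal I}$. For $a\in A$ and $b\in B$ with $A\ne B$, equation (6) and the triangle inequality give
$$\gamma F(a,b)\le\operatorname*{avg}_{\rho\in S_{\mathcal I}}\|\rho^{-1}g-(a\,b)\rho^{-1}g\|=\operatorname*{avg}_{\rho\in S_{\mathcal I}}G(\rho a,\rho b)=\operatorname*{avg}_{A\times B}G.$$
Since $f\notin H_{\mathcal J}$, there is a component $C$ such that $F$ is not identically zero on $C\times C$. Multiply the last display by $F(a,b)$ and sum over $C\times C$. Adding the analogous inequality for $G$ gives
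$$\gamma\sum_{C\times C}(F^2+G^2)\le2\sum_{C\times C}FG.\tag{8}$$

**Step 2: decomposition into chains.** Let $m=|C|$, and take $(v_k)$ from Lemma 1. For $k$ modulo $2m$ and $0\le j<m$, set
$$b_{k,j}=(v_{k-j},\,v_{k+1+j}).$$
Each pair of positions with odd difference occurs exactly once in this list. So each element of $C\times C$ occurs exactly twice among the $b_{k,j}$.

Fix $k$. For $0\le j\le m$, let $\Phi_j=F$ if $k+j$ is even, and $\Phi_j=G$ otherwise. Lemma 1 and Step 1 give three facts.

- For $1\le j<m$, we have $\Phi_j(b_{k,j-1})=\Phi_j(b_{k,j})$. Indeed, both coordinates move within subsets of the partition that belongs to $\Phi_j$.
- We have $\Phi_0(b_{k,0})=0$, because $b_{k,0}=(v_k,v_{k+1})$.
- We have $\Phi_m(b_{k,m-1})=0$, because $b_{k,m-1}=(v_{k+m+1},v_{k+m})$.

Hence there are numbers $y_0,\dots,y_m$ with $y_0=y_m=0$ such that $F(b_{k,j})$ and $G(b_{k,j})$ equal $y_j$ and $y_{j+1}$ in some order. The largest adjacency eigenvalue of a path on $m-1$ vertices is $2\cos(\pi/m)$. Therefore
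$$2\sum_j(FG)(b_{k,j})=2\sum_jy_jy_{j+1}\le2\cos(\pi/m)\sum_jy_j^2=\cos(\pi/m)\sum_j(F^2+G^2)(b_{k,j}).$$
Summing over $k$ and comparing with (8) gives $\gamma\le\cos(\pi/m)\le\cos(\pi/n)$. ∎

### A.3 The Angle under Unequal Propensities

We use the following spectral gap theorem (Quastel, 2006, Section 5, which builds on Caputo, 2004; see also Faggionato and Martinelli, 2003, Proposition 4.3). Let $\nu$ be the law on $\{0,1\}^m$ proportional to $\exp(\sum_a\eta_az_a)$, with $|\eta_a|\le\Lambda$, conditioned on any value of $\sum_az_a$. Then, for all $f$,
$$\operatorname{Var}_\nu f\le C(\Lambda)\,m^2\sum_{a=1}^{m-1}\mathbb E_\nu\big[(f-f\circ(a\ \,a{+}1))^2\big].\tag{9}$$

**Lemma 2.** *Under Assumption 2, the angle in $L^2(p(\cdot\mid x))$ satisfies $1-\gamma\ge1/(C_\Lambda n^2)$ for every $x$.*

*Proof.* Both projections preserve $z_0$ and the number treated in each component, so we may condition on these. The conditional law $\nu$ is a product over components of laws of the form in (9). The space $H_{\mathcal I}\cap H_{\mathcal J}$ now consists of the constants.

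For each component of size $m\ge2$ and each $k$ modulo $2m$, let $\tau_k=(v_k\ v_{k+1})$. Let $Q_k$ be the orthogonal projection onto the $\tau_k$-invariant functions. A transposition changes $\nu$ by a factor of at most $e^{2\Lambda}$. Hence
$$\|f\circ\tau_k\|\le e^\Lambda\|f\|,\qquad\|f-f\circ\tau_k\|\le(1+e^\Lambda)\|f-Q_kf\|.$$
The transposition $(v_{2j}\ v_{2j+2})$ is a product of at most three factors from $\tau_{2j}$ and $\tau_{2j+1}$. Apply (9) with the ordering $v_0,v_2,\dots,v_{2m-2}$, and use the Efron–Stein inequality across components. This gives
$$\operatorname{Var}_\nu f\le C'n^2\sum_k\|f-Q_kf\|^2,\tag{10}$$
where the sum covers all components and $C'$ depends only on $\Lambda$.

We finish with the argument of Anshu, Arad and Vidick (2016). The projection $Q_k$ resamples the order of two coordinates, with odds that depend only on those coordinates. Projections on disjoint pairs therefore commute. Each neighbor lies in at most four pairs, so each $Q_k$ fails to commute with at most six others.

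Take a unit vector $g\in H_{\mathcal J}$ with mean zero. Apply every $Q_k$ to it once, those with odd $k$ first, and call the result $\psi$. Let $d_k$ be the norm of the change made by $Q_k$. By Pythagoras, $\sum_kd_k^2=1-\|\psi\|^2$. The norm of the component removed by $Q_k$ is zero just after $Q_k$ is applied. A later commuting projection does not increase this norm, and a later non-commuting $Q_l$ increases it by at most $d_l$. Hence
$$\sum_k\|\psi-Q_k\psi\|^2\le36\,(1-\|\psi\|^2).$$
Since $\psi$ has mean zero, (10) gives $1-\|\psi\|^2\ge1/(1+36C'n^2)$.

The odd projections fix $g$, and $\Pi_{\mathcal I}Q_k=\Pi_{\mathcal I}$ for even $k$. Thus $\|\Pi_{\mathcal I}g\|=\|\Pi_{\mathcal I}\psi\|\le\|\psi\|$, which proves the lemma. ∎

### A.4 Proof of Theorem 2 and the Contagion Example

**Upper bound.** Fix $x$ and a slice. Let $r=w/p$ on this slice. Write its projection onto $H_{\mathcal I}+H_{\mathcal J}$ as $f+g$, where $f\in H_{\mathcal I}$, $g\in H_{\mathcal J}$ and $g\perp H_{\mathcal I}\cap H_{\mathcal J}$. Then
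$$(1-\gamma)(\|f\|^2+\|g\|^2)\le\|f+g\|^2=\langle\Pi_{\mathcal I}r,f\rangle+\langle\Pi_{\mathcal J}r,g\rangle.$$
Cauchy–Schwarz gives
$$\|f+g\|^2\le\frac{\|\Pi_{\mathcal I}r\|^2+\|\Pi_{\mathcal J}r\|^2}{1-\gamma}.$$
Inserting the weights $\sigma^2$ costs at most a factor $\kappa$ on each slice. Now sum over slices and average over $X$.

If $\Lambda=0$, permutations act orthogonally on $L^2(p(\cdot\mid x))$, and Theorem 3 bounds $\gamma$. Otherwise Lemma 2 does. This proves (4). Inequality (5) follows from $\Gamma\ge1$ and $1-\cos(\pi/n)=2\sin^2(\pi/2n)$.

**Equality.** For $0\le j\le n$, let $A_j=\{j,j+1\}\cap\{1,\dots,n\}$. The sets with even $j$ form $\mathcal I$, and those with odd $j$ form $\mathcal J$. Their indicators span $\mathbb R^n$.

Put $\vartheta=\pi/2n$ and $w_a=(-1)^a\sin((2a-1)\vartheta)$, so that $\sum_aw_a^2=n/2$. For $0<j<n$,
$$w(A_j)=-2(-1)^j\sin\vartheta\,\cos(j\pi/n),$$
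and for $j\in\{0,n\}$ the value is half of this expression. Sums over either parity class can therefore be written as sums modulo $2n$:
$$\sum_aw_a=-\sin\vartheta\sum_{\substack{j\bmod2n\\ j\text{ even}}}\cos\frac{j\pi}n=0,\qquad \sum_{A\in\mathcal I}\frac{w(A)^2}{|A|}=\sin^2\vartheta\sum_{\substack{j\bmod2n\\ j\text{ even}}}\cos^2\frac{j\pi}n=\frac n2\sin^2\vartheta.$$
The last equality uses $n\ge3$. The sum over odd $j$ has the same value. By (7), $V_{\mathcal I\mathcal J}=\csc^2\vartheta\,V_{\mathcal I}=\csc^2\vartheta\,V_{\mathcal J}$. ∎

**Contagion.** Take the outcomes as in $P_0$, and work on the slice $z_0=0$, $|z|=k$. There $H_{\mathcal I}\cap H_{\mathcal J}$ consists of the constants. The functions $\operatorname{sign}(d+z_b)\in H_{\mathcal I}$ and $\operatorname{sign}(d-z_b)\in H_{\mathcal J}$ both equal $\operatorname{sign}(d)$ unless $|d|\le1$. That event has conditional probability at most $16\cdot2^n/16^k=O(2^{-n})$. By symmetry, $\operatorname{sign}(d)$ has mean zero. Hence $\gamma=1-O(2^{-n})$.

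Take $f,g$ as in (6), and let $w/p=f-g$ on the slice, with $w=0$ elsewhere. Then $\|f-g\|^2=2(1-\gamma)$, while both projections of $f-g$ have squared norm $(1-\gamma)^2$. The variance ratio is $2/(1-\gamma)\ge c\,2^n$. ∎

### A.5 Proof of Theorem 4

Let $J=\lfloor n/4\rfloor\ge2$. Label $4J$ neighbors $a_j,b_j,c_j,d_j$ for $1\le j\le J$. Any remaining neighbors are singletons of weight zero in all three partitions.

- The first partition consists of the pairs $\{a_j,c_j\}$ and $\{b_j,d_j\}$.
- The second consists of the pairs $\{a_j,d_j\}$ and $\{b_j,c_j\}$.
- The third consists of the sets $\{a_j,b_j,c_{j+1},d_{j+2}\}$ for $j\le J-2$, the set $\{a_{J-1},b_{J-1},a_J,b_J,c_J\}$, and the singletons $\{c_1\},\{d_1\},\{d_2\}$.

A vector sums to zero on all subsets of the first two partitions exactly when its values on $(a_j,b_j,c_j,d_j)$ have the form $(x_j,x_j,-x_j,-x_j)$ and it vanishes elsewhere. Zero sums on the third partition then require $x_1=x_2=0$ and $x_{j+2}=2x_j-x_{j+1}$, so the vector vanishes. The indicators of the subsets therefore span $\mathbb R^n$.

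Let $w$ have this form with $x_j=(-2)^{j-1}$. Its sum is zero on every subset except $\{c_1\},\{d_1\},\{d_2\}$, where it is $-1,-1,2$. It is thus a contrast. By (7), the three oracle variances are $0$, $0$ and $6\cdot2^{n+1}$, while $V_{\mathbb G}=\frac43(4^J-1)\,2^{n+1}$. ∎

### A.6 Proof of Theorem 5

For any $\mathbb G$, there are two cases. If $w$ sums to zero on every relevant orbit, then $\hat\omega_{\mathbb G}\equiv0$ and $\hat U_{\mathbb G}=U_{\mathbb G}=0$. Otherwise $U_{\mathbb G}\ge\underline\sigma^2\{\sum_{z\in O}w(z)\}^2>0$ for some orbit $O$, and Assumption 3 gives $\hat U_{\mathbb G}/U_{\mathbb G}\to1$ in probability. Neither case requires a correct partition. By (4), $\hat\Gamma\le\Gamma+o_P(1)$.

Let $\mathcal I$ be correct, and let $\bar\theta$ be the sample average of $\theta(X)$. If $U_{\mathcal I\mathcal J}=0$, then $\hat\theta_{\mathcal I\mathcal J}=\bar\theta=0$. Otherwise Theorem 1(i) and the central limit theorem for bounded variables show that $\sqrt M(\hat\theta_{\mathcal I\mathcal J}-\bar\theta)/\hat U_{\mathcal I\mathcal J}^{1/2}$ is asymptotically standard normal. By a union bound, with probability at least $1-\alpha/2-o(1)$,
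$$|\hat\theta_{\mathcal I\mathcal J}-\bar\theta|\le\{2\log(4K/\alpha)\hat U_{\mathcal I\mathcal J}/M\}^{1/2}\le\lambda_{\mathcal I}+\lambda_{\mathcal J}\qquad\text{for all }\mathcal J\in\mathbb F.$$
On this event, choosing $\mathcal I$ in the outer minimum of (3) gives $\hat\theta^{\rm ad}\le\bar\theta+2\lambda_{\mathcal I}$. Choosing $\mathcal I$ in the inner maximum gives $\hat\theta^{\rm ad}\ge\bar\theta-2\lambda_{\mathcal I}$.

With probability tending to one, $4M\lambda_{\mathcal I}^2\le9\Gamma\log(4K/\alpha)\,U_{\mathcal I}$. By Chebyshev's inequality, $M(\bar\theta-\theta)^2\le2D/\alpha$ with probability at least $1-\alpha/2$. Cauchy–Schwarz and $V_{\mathcal I}=D+U_{\mathcal I}$ complete the proof. ∎

### A.7 Proof of Theorem 6

We build a long chain of subsets along which the mean outcome rises slowly. The sign of the estimand is encoded in a subset sum that the data barely reveal. The following lemma is in the spirit of subset-sum hashing (Impagliazzo and Naor, 1996).

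**Lemma 3.** *Suppose $\Delta_s:=9\sqrt s\,(7/8)^{s/3}<1$. Let $\xi$ be uniform on $\{0,1\}^s$, and obtain $\tilde\xi$ by erasing each coordinate independently with probability $1/2$. There are $u\in\mathbb Z^s$ and $h\in\mathbb Z$ such that the events $u\cdot\xi=h$ and $u\cdot\xi=h+1$ have positive probability, and the two conditional laws of $\tilde\xi$ are within $\Delta_s$ in total variation.*

*Proof.* Let $W=\lceil(8/7)^{s/3}\rceil$, and draw the $u_b$ independently and uniformly from $\{0,\dots,W-1\}$. Given $u$ and the erased set $E$, let $\nu$ be the mass function of $\sum_{b\in E}u_b\xi_b$. Cauchy–Schwarz and Parseval's identity give
$$\|\nu-\nu(\cdot+1)\|_1^2\le\frac{2sW}{2\pi}\int_{-\pi}^{\pi}|1-e^{i\vartheta}|^2\prod_{b\in E}\cos^2(u_b\vartheta/2)\,d\vartheta.$$
For $|\vartheta|\ge2\pi/W$, we have $|\mathbb E\cos(u_b\vartheta)|\le\pi/(W|\vartheta|)\le1/2$. The product then has expectation at most $(7/8)^s$ over $u$ and $E$. For $|\vartheta|<2\pi/W$, use $|1-e^{i\vartheta}|\le|\vartheta|$. The expectation of the right side is at most
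$$2sW\{27W^{-3}+4(7/8)^s\}\le70s\,(7/8)^{2s/3}\le\Delta_s^2.$$
Fix $u$ with $\mathbb E_E\|\nu-\nu(\cdot+1)\|_1\le\Delta_s$. Given $\tilde\xi$, the law of $u\cdot\xi$ is a translate of $\nu$. Hence
$$\sum_h\sum_y\big|P(\tilde\xi=y,\,u\cdot\xi=h)-P(\tilde\xi=y,\,u\cdot\xi=h+1)\big|\le\Delta_s.$$
For some $h$ of positive probability, the inner sum is at most $\Delta_sP(u\cdot\xi=h)$. Since $\Delta_s<1$, the value $h+1$ also has positive probability. Normalizing the two measures proves the claim. ∎

*Proof of Theorem 6.* Let $s$ be the least positive integer with $\Delta_s\le1/(4L)$, so that $s=O(\log 2L)$. Take $u,h$ from Lemma 3, and let $t=\lfloor L/8s\rfloor$. If $t=0$, then $L$ is bounded by an absolute constant. In that case use instead $t=s=1$, $u=1$ and $h=0$.

In both cases $ts\le n/8$. Let $r$ be the largest odd integer not exceeding $n/(4ts)$. Then $r\ge n/(12ts)$, and for an absolute constant $c'>0$,
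$$t^2r\,n\ge\frac{t\,n^2}{12s}\ge\frac{c'n^2L}{\log^2(2L)}.\tag{11}$$

**Step 1: the contrast.** Form $t$ stages, each consisting of $s$ rows of $r$ neighbors. In every stage, give position $j$ of row $b$ the weight $(-1)^{j-1}u_b$.

Form also $t+1$ junctions, numbered $0,\dots,t$, each starting with one further neighbor. With $\bar u=\sum_bu_b$, give this neighbor the weight $h+\frac12-\bar u$ at junction $0$, the weight $-h-\frac12$ at junction $t$, and the weight $-\bar u$ at every other junction.

We have used at most $n/4+n/8+1\le n/2-1$ neighbors. Give the others weight zero, and divide them between junctions $0$ and $t$ so that each receives at least $n/4$.

**Step 2: the partitions.** Give each row a state in $\{0,1\}$. For a row in stage $l$:

- In state $0$, position $1$ joins junction $l-1$, and the other positions form the pairs $\{2,3\},\dots,\{r-1,r\}$.
- In state $1$, position $r$ joins junction $l$, and the other positions form the pairs $\{1,2\},\dots,\{r-2,r-1\}$.

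The pairs and junctions form a partition. Let $\mathbb F$ consist of these partitions, of which there are at most $2^{st}\le K$.

Under hypothesis $\epsilon\in\{0,1\}$, draw the state vector $\xi^l$ of each stage independently and uniformly from $\{\xi:u\cdot\xi=h+\epsilon\}$. Every pair has total weight zero. An interior junction has total weight
$$(h+\epsilon)+(\bar u-h-\epsilon)-\bar u=0.$$
Junctions $0$ and $t$ have total weights $\frac12-\epsilon$ and $\epsilon-\frac12$. In particular, $w$ is a contrast.

**Step 3: the outcomes.** Let $N=\lceil2^{-n}M\rceil$ and $\delta=1/(2\sqrt{rN})$. For $a$ in junction $l$, put $\mu(e_a)=lr\delta$. For $a$ at position $j$ of a row in stage $l$, put
$$\mu(e_a)=\{(l-1)r+j^*\}\,\delta,$$
where $j^*\in\{j-1,j\}$ has the parity of the row's state. These definitions agree for row positions that join a junction, and $\mu(e_a)$ is constant on each subset. Put $\mu=0$ at all other assignments.

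Let $Y(z)=1$ if $\zeta\le\mu(z)$ and $Y(z)=-1$ otherwise, where $\zeta$ is uniform on $[-1,1]$. For large $M$, this law lies in $\mathcal P_{\mathcal I}$ for the partition $\mathcal I$ that was drawn. Step 2 and $\sigma^2\le1$ give
$$\theta=(\epsilon-\tfrac12)\,tr\delta,\qquad V_{\mathcal I}\le2^{n+1}\cdot\frac2n,\qquad \frac{M\theta^2}{V_{\mathcal I}}\ge(1-o(1))\frac{t^2rn}{64}.\tag{12}$$

**Step 4: the hypotheses cannot be separated.** With probability tending to one, each $e_a$ occurs at most $N$ times in the sample. Outcomes at other assignments carry no information. Up to $o(1)$ in total variation, we may therefore suppose that we observe $N$ independent outcomes at each $e_a$.

Changing the state of a row changes each of its $r$ means by $\delta$. The Kullback–Leibler divergence between the two laws of the row's data is $(1+o(1))rN\delta^2/2=1/8+o(1)$. By Pinsker's inequality, their total variation distance is at most $1/4+o(1)$. When $t=s=1$, this already bounds the distance between the hypotheses.

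Otherwise, for large $M$, write each of the two laws as an equal mixture of a common law and a state-specific law. The data from stage $l$ are then a randomized function of $\tilde\xi^l$, through a mechanism that does not depend on $\epsilon$. Lemma 3 bounds the distance for each stage by $1/(4L)$. The stages are independent, $t\le L$, and the remaining data have the same law under both hypotheses. The total distance is again at most $1/4+o(1)$.

Any estimator therefore fails to have the sign of $\theta$ with average probability at least $3/8-o(1)$. On that event, $(\hat\theta-\theta)^2\ge\theta^2$. Combining this with (11) and (12) proves the theorem. ∎
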